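# A Short Proof and a Correction of the First-Order Priority Function for Delay-Aware Device-to-Device Communications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Zhang and Lau approximate the priority function of a device-to-device network with Rayleigh fading by expanding a solution of a Hamilton–Jacobi equation in the cross-channel gains. We give a short proof of this expansion for the solution given by the fluid value function. The remainder is their $O(\delta^{-4})$ in the carrier sensing distance $\delta$, uniformly on bounded sets of queue lengths. No differential equation is solved: one integration by parts shows that the optimal interference-free way of emptying the queues stays optimal up to a second-order error. The proof gives the first-order coefficient exactly at every queue state, together with its closed form for long queues. The published coupling term turns out to be valid as an order bound for long queues, but a two-link example shows that it fails as an asymptotic equality.

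## I. Introduction

In device-to-device (D2D) communications, many short links share one channel. A power controller that accounts for delay must weigh the backlog of each link against the interference it causes. The weights are the derivatives of a *priority function* of all queue lengths, which is expensive to compute.

Several works approximate such functions through fluid models. In [2], the fluid value function is applied to power management. In [3] and [4], weakly coupled queues are treated as a perturbation of independent ones, and [5] applies the same method to fronthaul allocation. For D2D networks with carrier sensing, the main theorem of Wang, Zhang and Lau [1, Theorem 3] writes the priority function as a decoupled term, a term linear in the cross gains, and a remainder $O(\delta^{-4})$. Their derivation solves a nonlinear ordinary differential equation and estimates its solution with the Lambert function. It then linearizes a partial differential equation (PDE) by parametric optimization and solves the resulting transport equation from a handbook.

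A complete proof has to deal with three difficulties.

- **Non-convex power control.** Under interference, the optimal powers need not vary smoothly with the gains. We estimate only the optimal value, by completing a square.
- **Empty queues.** The PDE does not determine its solution, and smooth dependence on the gains cannot be presumed. We use the fluid control problem, where the boundary enters only through nonnegativity of the queues.
- **The infinite horizon.** A small error per unit time could accumulate without bound. We shift the weights by a constant vector, so that the error vanishes once the base queues are empty.

The formula in [1, Theorem 3] cannot be proved as printed, because its coupling coefficient is incorrect. We prove the expansion with the correct coefficient, for the same model and any number of links, with the same remainder on bounded sets of queue lengths. We do not revisit the passage from the slotted system to the PDE [1, Theorem 2].

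The ingredients have well-known origins. The fluid total cost formulation follows [3], and the decoupled solution is that of [1]. That a nominal control loses only a second-order amount under a regular perturbation is a classical principle [6], [7]. Our integration by parts is the sufficiency argument for convex control with state constraints [8]. The two lemmas use the quadratic growth method of perturbation analysis [9] and the linearization behind interference pricing [10]. Every estimate is proved below, using only calculus and elementary convexity.

Section II describes the model, and Section III specifies the solution of the PDE. Section IV presents the expansion, whose proof occupies Appendices B–D. Section V compares it with the published formula.

## II. System Model

This section recalls the model of [1]. Letters without link indices denote vectors, and $\|\cdot\|$ is the Euclidean norm.

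### A. Physical Layer Model

There are $K$ links. Under powers $P\ge0$, link $k$ has rate

$$
C_k(H,P)=\log_2\Big(1+\frac1\Gamma\,\frac{H_{kk}P_k}{N_0+\sum_{j\ne k}H_{kj}P_j}\Big),\tag{1}
$$

where $N_0>0$ is the noise power and $\Gamma>0$ is the gap to capacity.

**Assumption 1 (Channel Model).** The gains $H_{kj}$ are independent exponential variables with means $L_{kj}$. Each $L_{kj}$ is a fixed positive constant divided by the squared distance from transmitter $j$ to receiver $k$.

### B. MAC Layer Model

Let $\mathcal N_k$ be the set of other transmitters within distance $\delta$ of transmitter $k$.

**Assumption 2 (Channel Access).** The activity vector $\sigma\in\{0,1\}^K$ is independent of $H$. It satisfies $\mathbb E\sigma_k=\nu_k=1/(|\mathcal N_k|+1)$, and $\sigma_k\sigma_j=0$ for $j\in\mathcal N_k$.

Only the pairs in $\mathcal E=\{(k,j):j\ne k,\ j\notin\mathcal N_k\}$ can be active together. Put

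$$
\pi_{kj}=\mathbb E[\sigma_k\sigma_j],\qquad \epsilon=\max_{(k,j)\in\mathcal E}L_{kj},
$$

with $\epsilon=0$ if $\mathcal E$ is empty. The link lengths are fixed, so $\epsilon=O(\delta^{-2})$ as $\delta\to\infty$.

### C. Traffic and Costs

Queue $k$ has length $Q_k\ge0$ and mean arrival rate $\lambda_k>0$. Its cost per unit time is $w_kQ_k+\gamma_kP_k$, where $w_k=\beta_k/\lambda_k$ and $\beta_k,\gamma_k>0$.

**Remark 1 (Constants).** Constants in our estimates may depend on the fixed parameters and on the bounded set under discussion. They do not depend on $\delta$, the cross gains or the law of $\sigma$. In particular, the dependence of $\nu_k$ on $\delta$ is harmless, since $\nu_k$ takes at most $K$ values.

## III. Fluid Control Framework

This section states the PDE and selects the solution to be expanded.

### A. Problem Formulation

For weights $p\in\mathbb R^K$, the value of the per-stage problem is

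$$
G(p)=\mathbb E\Big[\max_{P\ge0}\sum_k\big(p_k\sigma_kC_k(H,P)-\gamma_kP_k\big)\Big].\tag{2}
$$

In this notation, the PDE [1, eq. (11)] is

$$
G(\nabla J)-\lambda\cdot\nabla J+c^\infty=w\cdot Q\quad\text{on }\mathbb R_+^K,\qquad J(0)=0.\tag{3}
$$

If $(J,c^\infty)$ solves (3), so does $(J(\cdot+v)-J(v),\,c^\infty-w\cdot v)$ for every $v\ge0$. A selection is therefore necessary, and we take the fluid value function, as in [3].

The function $G$ is finite. It is also convex, being an average of maxima of affine functions of $p$. Its conjugate

$$
\Phi(r)=\sup_{p\in\mathbb R^K}\{p\cdot r-G(p)\}\tag{4}
$$

represents the power cost of sustaining the rates $r$.

**Definition 1 (Admissible Path).** A Lipschitz map $q:[0,\infty)\to\mathbb R_+^K$ is admissible from $Q$ if $q(0)=Q$ and $q(t)=0$ for all large $t$. Its service rate is $r=\lambda-\dot q$.

**Problem 1 (Emptying the Fluid Queues).** With $c^\infty=\Phi(\lambda)$, find

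$$
J(Q;L)=\inf_q S(q),\qquad S(q)=\int_0^\infty\big[w\cdot q+\Phi(r)-c^\infty\big]\,dt,\tag{5}
$$

where $q$ ranges over the admissible paths from $Q$.

### B. Optimality Conditions

**Theorem 1 (Largest Solution of the PDE).** The function $J(\cdot\,;L)$ is finite and convex, and it vanishes at $0$. At every interior point, each of its subgradients satisfies (3). Moreover, any $C^1$ solution $(\hat J,\hat c)$ of (3) has $\hat c\le c^\infty$, and

$$
\hat J(Q)\le S(q)+(c^\infty-\hat c)\,T\tag{6}
$$

for every admissible path from $Q$ that vanishes after time $T$.

*Proof:* See Appendix A.

Thus $c^\infty$ is the largest possible constant, and $J(\cdot\,;L)$ dominates every $C^1$ solution with that constant. Theorem 1 connects Problem 1 with the PDE and is not used in proving the expansion.

## IV. First-Order Expansion of the Priority Function

We first write down a path for the system without interference. We then estimate its cost under interference and show that no other path does appreciably better.

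### A. Base System

The *base system* has $\epsilon=0$. We write $G_0,\Phi_0,S_0$ and $J(Q;0)$ for its versions of the objects above. An active link with weight $y>0$ then uses the water-filling power $\big(y/(\gamma_k\ln2)-\Gamma N_0/H_{kk}\big)^+$. Its mean power while active and its overall mean rate are

$$
\bar P_k(y)=\frac{ye^{-a_k/y}-a_kE_1(a_k/y)}{\gamma_k\ln2},\qquad R_k(y)=\frac{\nu_k}{\ln2}E_1(a_k/y),\tag{7}
$$

where $a_k=N_0\Gamma\gamma_k\ln2/L_{kk}$ and $E_1(z)=\int_z^\infty e^{-u}u^{-1}du$.

Hence $G_0(p)=\sum_kG_k(p_k)$, where $G_k(y)=yR_k(y)-\nu_k\gamma_k\bar P_k(y)$ for $y>0$ and $G_k(y)=0$ otherwise. Differentiation gives

$$
G_k'(y)=R_k(y),\qquad G_k''(y)=\frac{\nu_ke^{-a_k/y}}{y\ln2}>0\qquad(y>0).\tag{8}
$$

For a positive vector $y$, write $R(y)=(R_k(y_k))_k=\nabla G_0(y)$.

Since $R_k$ increases from $0$ to $\infty$, there are a unique steady weight $d_k>0$ and a unique *draining time* $T_k\ge0$ with

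$$
R_k(d_k)=\lambda_k,\qquad \int_0^{T_k}\big[R_k(d_k+w_ku)-\lambda_k\big]\,du=Q_k.\tag{9}
$$

**Definition 2 (Base Path).** Set

$$
y_k(t)=d_k+w_k(T_k-t)^+,\qquad r^0(t)=R(y(t)),\qquad q^0(t)=\int_t^\infty\big(r^0(u)-\lambda\big)\,du.\tag{10}
$$

This path is admissible from $Q$. Weight $k$ falls at speed $w_k$ until time $T_k$, after which queue $k$ stays empty.

### B. Perturbation of the Per-Stage Problem

The first-order effect of interference is measured by

$$
g(p)=\sum_{(k,j)\in\mathcal E}L_{kj}\,\frac{\pi_{kj}\gamma_k}{N_0}\,\bar P_k(p_k)\bar P_j(p_j).\tag{11}
$$

**Lemma 1 (Per-Stage Value).** Uniformly on compact subsets of $(0,\infty)^K$, we have $G=G_0-g+O(\epsilon^2)$.

*Proof:* See Appendix B.

**Lemma 2 (Power Cost).** Let $Y\subset(0,\infty)^K$ be compact. There is a constant $A$ such that, for all small $\epsilon$ and all $y\in Y$, the supremum defining $\Phi(R(y))$ is attained in the ball $\|p-y\|\le A\epsilon$. Throughout this ball,

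$$
p\cdot R(y)-G(p)=\Phi_0(R(y))+g(y)+O(\epsilon^2).\tag{12}
$$

*Proof:* See Appendix C.

### C. Perturbation of the Priority Function

**Theorem 2 (First-Order Expansion).** Under Assumptions 1 and 2, as $\delta\to\infty$ and uniformly for $Q$ in bounded subsets of $\mathbb R_+^K$,

$$
J(Q;L)=J(Q;0)+\sum_{(k,j)\in\mathcal E}L_{kj}\tilde J_{kj}(Q)+O(\delta^{-4}),\tag{13}
$$

where

$$
J(Q;0)=\sum_k\frac1{w_k}\int_{d_k}^{y_k(0)}u\,\big(R_k(u)-\lambda_k\big)\,du,\tag{14}
$$

$$
\tilde J_{kj}(Q)=\frac{\pi_{kj}\gamma_k}{N_0}\int_0^\infty\Big[\bar P_k(y_k(t))\bar P_j(y_j(t))-\bar P_k(d_k)\bar P_j(d_j)\Big]dt.\tag{15}
$$

For long queues, put $\alpha_k=w_k/(\gamma_k\ln2)$ and write $\{k,j\}=\{i,l\}$ with $T_i\le T_l$. As $Q_k,Q_j\to\infty$ at arbitrary relative rates, $T_k\sim Q_k/(\nu_k\log_2Q_k)$ and

$$
\tilde J_{kj}(Q)=\frac{\pi_{kj}\gamma_k\alpha_l}{N_0}\left[\frac{\alpha_iT_i^2(3T_l-T_i)}6+\frac{\bar P_i(d_i)T_l^2}2\right](1+o(1)).\tag{16}
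$$

*Proof:* See Appendix D.

**Remark 2 (Interpretation).** Equations (9) and (14) are the parametric base solution of [1, Lemma 1] in integral form, with parameter $y_k(0)$. The first term of (16) accrues while both queues are backlogged. The second accrues after one has emptied, because that link must still transmit its new arrivals.

**Remark 3 (Range of the Error Bound).** The remainder in (13) cannot in general be uniform on the whole orthant. Appendix A shows that $J$ grows at most quadratically, whereas (16) grows like $(x/\log x)^3$ at $Q_k=Q_j=x$ when $\pi_{kj}>0$.

## V. Comparison with the Published Formula

Theorem 3 of [1] asserts (13) with $\tilde J_{kj}$ replaced by $(1+o(1))M_{kj}$, where

$$
M_{kj}=\frac{D_{kj}Q_k^2Q_j}{(\log_2Q_k)^2\log_2Q_j},\qquad D_{kj}=\frac{w_kw_j}{2(\ln2)\nu_k\gamma_jN_0}.\tag{17}
$$

The derivation in [1, Appendix E] arrives only at an order bound. The next result recovers that bound for the total coupling term and shows that the asymptotic equality fails.

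**Corollary 1 (The Published Coupling Term).** Let all queue lengths tend to infinity.

1. For large $\delta$, we have $\sum_{\mathcal E}L_{kj}\tilde J_{kj}=O\big(\sum_{\mathcal E}L_{kj}M_{kj}\big)$.
2. If $T_k/T_j\to0$ and $T_j/T_k^2\to0$, then $\tilde J_{kj}/M_{kj}\to\pi_{kj}/(\nu_k\nu_j\ln2)$.
3. Suppose the network consists of two identical links outside each other's sensing range, and $Q=(\rho x,x)$ with $\rho\ge1$ fixed. Then

$$
\lim_{x\to\infty}\frac{\tilde J_{12}+\tilde J_{21}}{M_{12}+M_{21}}=\frac{2}{3\ln2}\cdot\frac{3\rho-1}{\rho(\rho+1)}<1.\tag{18}
$$

*Proof:* See Appendix E.

To obtain a counterexample, place the two links symmetrically at distance $2\delta$. Then $L_{12}=L_{21}=\epsilon$ has exact order $\delta^{-2}$, and Theorem 2 gives

$$
\lim_{\delta\to\infty}\frac{J(Q;L)-J(Q;0)}{\epsilon}=\tilde J_{12}+\tilde J_{21}.
$$

The published formula would make this limit $(1+o(1))(M_{12}+M_{21})$, contrary to (18). The ratio in (18) is about $0.64$ at $\rho=3$ and tends to $0$ as $\rho\to\infty$, so rescaling $D_{kj}$ cannot repair the formula.

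Choosing a different solution of (3) does not help. Let $\hat J$ be any family of $C^1$ solutions whose constants are within $O(\epsilon)$ of the base value $\Phi_0(\lambda)$, as is presumed in [1] when that constant is differentiated. Lemma 2 gives $c^\infty-\hat c=O(\epsilon)$. Apply (6) to $q^0$ with $T=\max_kT_k$, and use (22) below:

$$
\hat J(Q)\le J(Q;0)+\epsilon\big(\tilde J_{12}+\tilde J_{21}+O(T)\big)+O(\epsilon^2).
$$

The constant in $O(T)$ is independent of $Q$, and $T=o(M_{12})$. The contradiction with (18) therefore persists.

## VI. Conclusion

On bounded sets of queue lengths, the interference-free draining path is optimal for the coupled fluid problem up to $O(\delta^{-4})$. The first-order term of the priority function is therefore the interference cost accumulated along that path. This proves the expansion proposed in [1] for the fluid value function, with (15) and (16) in place of the published coefficient.

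## Appendix A: Proof of Theorem 1

Letting only one link transmit shows that $G(p)\ge\max_kG_k(p_k)\ge G_0(p)/K$. Since $G_k\ge0$ and $G_k(y)/y\to\infty$, the function $\Phi\ge0$ is bounded on bounded subsets of $\mathbb R_+^K$. In particular it has a subgradient $b$ at $\lambda$, which gives $S(q)\ge b\cdot Q$. The straight path to $0$ at unit speed costs $O(\|Q\|+\|Q\|^2)$. Hence $J$ is finite and $J(0)=0$. It is convex because $S$ is.

Let $p$ be a subgradient of $J$ at an interior point $Q$, and put $\Delta(p,Q)=G(p)-\lambda\cdot p+c^\infty-w\cdot Q$. Serving at rate $r$ for a short time $h$ leads from $Q+h(r-\lambda)$ to $Q$, so

$$
h\,p\cdot(r-\lambda)\le J(Q+h(r-\lambda))-J(Q)\le h\big(w\cdot Q+\Phi(r)-c^\infty\big)+O(h^2).
$$

Divide by $h$ and let $h\to0$. A finite convex function equals its biconjugate, so the supremum over $r$ gives $\Delta(p,Q)\le0$.

Suppose $\Delta(p,Q)<0$. Choose $0<\eta<\|Q\|$ such that $\Delta(p',Q')\le0$ whenever $\|p'-p\|\le\eta$ and $\|Q'-Q\|\le\eta$. While a path stays within $\eta$ of $Q$, (4) bounds the integrand of $S$ below by

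$$
\max_{\|p'-p\|\le\eta}(-p'\cdot\dot q)=-p\cdot\dot q+\eta\|\dot q\|.
$$

Every admissible path has a first point $Q'$ at distance $\eta$ from $Q$. Therefore

$$
S(q)\ge p\cdot(Q-Q')+\eta^2+J(Q')\ge J(Q)+\eta^2,
$$

which contradicts (5). Thus $\Delta(p,Q)=0$.

Finally, let $(\hat J,\hat c)$ be a $C^1$ solution. At $Q=0$, (3) and (4) give $\hat c\le\Phi(\lambda)$. Along an admissible path they give

$$
-\tfrac{d}{dt}\hat J(q)=\nabla\hat J(q)\cdot(r-\lambda)\le w\cdot q+\Phi(r)-\hat c.
$$

Integration over $[0,T]$ proves (6). ∎

## Appendix B: Proof of Lemma 1

Fix $\sigma$ and $H$. Inactive links optimally use zero power, so indices run over the active links. Put

$$
W_k=\frac{p_k}{\gamma_k\ln2},\qquad n_k=\frac{\Gamma N_0}{H_{kk}},\qquad s_k=\sum_{j\ne k}\frac{H_{kj}P_j}{N_0},\qquad x_k=\frac{P_k}{1+s_k}.
$$

The objective in (2) equals

$$
f(x)-\sum_k\gamma_kx_ks_k,\qquad\text{where } f(x)=\sum_k\gamma_k\big[W_k\ln(1+x_k/n_k)-x_k\big].\tag{19}
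$$

The maximizer of $f$ is $x_k^*=(W_k-n_k)^+$. Define $B(x)=\sum_k\sum_{j\ne k}\gamma_kH_{kj}x_kx_j/N_0$. Then $\mathbb Ef(x^*)=G_0(p)$, and independence gives $\mathbb EB(x^*)=g(p)$.

*Lower bound.* Choose $P=x^*$. The function $s\mapsto W_k\ln\big(1+x_k^*/(n_k(1+s))\big)$ is convex, and its slope at $0$ is $-W_kx_k^*/(n_k+x_k^*)=-x_k^*$. The objective is therefore at least $f(x^*)-B(x^*)$.

*Upper bound.* The objective decreases in $P_k$ for $P_k\ge W_k$, so we may assume $0\le x_k\le P_k\le W_k$. Since $P\ge x$, (19) is at most $f(x)-B(x)$. For $0<x_k<W_k$, the derivative

$$
\partial_kf=\gamma_k\,\frac{W_k-n_k-x_k}{n_k+x_k}
$$

has the sign of $x_k^*-x_k$ and modulus at least $\gamma_k|x_k-x_k^*|/(2W_k)$. Indeed, the denominator is at most $2W_k$ when $n_k\le W_k$, and raising $n_k$ beyond $W_k$ only increases the modulus.

Consequently, with $h=\sum_{\mathcal E}H_{kj}$, there are constants $c,C>0$ independent of $\sigma$ and $H$ such that

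$$
f(x)-B(x)-\big[f(x^*)-B(x^*)\big]\le-c\|x-x^*\|^2+Ch\|x-x^*\|\le\frac{C^2h^2}{4c}.
$$

Since $\mathbb Eh^2=O(\epsilon^2)$, taking expectations in the two bounds proves the lemma. ∎

## Appendix C: Proof of Lemma 2

As $R(y)=\nabla G_0(y)$, we have $\Phi_0(R(y))=y\cdot R(y)-G_0(y)$. This settles the case $\epsilon=0$. For $\epsilon>0$, consider the concave function

$$
\psi(z)=(y+z)\cdot R(y)-G(y+z)-\Phi_0(R(y))-g(y).
$$

For $z$ in a fixed small ball, Lemma 1 and $\nabla g=O(\epsilon)$ give

$$
\psi(z)=-\big[G_0(y+z)-G_0(y)-z\cdot R(y)\big]+O(\epsilon\|z\|+\epsilon^2).
$$

By (8), the bracket lies between two positive multiples of $\|z\|^2$. Absorbing the mixed term $\epsilon\|z\|$, we obtain constants $c,C>0$, uniform over $Y$, with

$$
-C(\|z\|^2+\epsilon^2)\le\psi(z)\le C\epsilon^2-c\|z\|^2.
$$

Take $A=\sqrt{3C/c}$ and $\epsilon$ small. On the sphere $\|z\|=A\epsilon$ we have $\psi(z)\le-2C\epsilon^2<\psi(0)$. By concavity, the global maximum of $\psi$ is attained inside this sphere. On the enclosed ball $\psi=O(\epsilon^2)$, which is (12). ∎

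## Appendix D: Proof of Theorem 2

Let $T=\max_kT_k$. For $Q$ in a bounded set, $T$ is bounded and all the vectors $y(t)$, including $d$, lie in one compact set $Y\subset(0,\infty)^K$.

*1. The base path is almost optimal.* By Lemma 2, the supremum defining $\Phi(\lambda)=\Phi(R(d))$ is attained at some $d+z$ with $\|z\|\le A\epsilon$. Use the shifted weights $p(t)=y(t)+z$. By Lemma 2 again, $p(t)$ attains the supremum defining $\Phi(r^0(t))$ to within $C\epsilon^2$. For $t\ge T$ it attains it exactly. Hence, for every $r$,

$$
\Phi(r)\ge p(t)\cdot r-G(p(t))\ge\Phi(r^0(t))+p(t)\cdot(r-r^0(t))-C\epsilon^2\mathbf 1_{\{t<T\}}.\tag{20}
$$

Let $q$ be admissible from $Q$. The difference $q-q^0$ vanishes at $t=0$ and for large $t$. Integration by parts therefore yields

$$
\begin{aligned}
S(q)-S(q^0)+C\epsilon^2T
&\ge\int_0^\infty\big[w\cdot(q-q^0)-p\cdot(\dot q-\dot q^0)\big]dt\\
&=\int_0^\infty(w+\dot p)\cdot(q-q^0)\,dt
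=\sum_kw_k\int_{T_k}^\infty q_k\,dt\ \ge0.
\end{aligned}\tag{21}
$$

The last equality holds because $\dot p_k=-w_k$ before $T_k$, while $\dot p_k=q_k^0=0$ afterwards. Thus $J(Q;L)=S(q^0)+O(\epsilon^2)$. The case $\epsilon=0$ gives $J(Q;0)=S_0(q^0)$.

*2. The cost of the base path.* Lemma 2 gives $\Phi(R(y))=\Phi_0(R(y))+g(y)+O(\epsilon^2)$ on $Y$. Applying this at $y(t)$ and at $d$, we find

$$
S(q^0)=J(Q;0)+\int_0^T\big[g(y(t))-g(d)\big]dt+O(\epsilon^2).\tag{22}
$$

With (11) and $\epsilon=O(\delta^{-2})$, this proves (13) and (15).

By (8) and (10), $w\cdot q^0=G_0(y)-G_0(d)-\lambda\cdot(y-d)$. The integrand of $S_0(q^0)$ therefore reduces to $y\cdot(R(y)-\lambda)$, which gives (14).

*3. Long queues.* Since $E_1(u)\sim\ln(1/u)$ as $u\to0$, (7) gives $R_k(u)\sim\nu_k\log_2u$ and $\bar P_k(u)\sim u/(\gamma_k\ln2)$ as $u\to\infty$. By (9), $Q_k\sim\nu_kT_k\log_2T_k$, so $T_k\sim Q_k/(\nu_k\log_2Q_k)$. Also,

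$$
\bar P_k(y_k(t))=\alpha_k(T_k-t)+o(T_k)\quad\text{uniformly on }[0,T_k].
$$

The interval $[0,T_i]$ thus contributes to the integral in (15) the amount

$$
\alpha_i\alpha_l\int_0^{T_i}(T_i-t)(T_l-t)\,dt+o(T_i^2T_l)=\frac{\alpha_i\alpha_lT_i^2(3T_l-T_i)}6+o(T_i^2T_l).
$$

On $[T_i,T_l]$ we have $y_i=d_i$, and the contribution is $\bar P_i(d_i)\alpha_l(T_l-T_i)^2/2+o(T_l^2)$. After $T_l$ the integrand is zero. Since $(T_l-T_i)^2=T_l^2+o(T_i^2T_l)$ and $3T_l-T_i\ge2T_l$, adding the two contributions proves (16). ∎

## Appendix E: Proof of Corollary 1

The asymptotic form of the draining times turns (17) into

$$
M_{kj}\sim\nu_k\nu_j(\ln2)\,\frac{\gamma_k\alpha_k\alpha_j}{N_0}\cdot\frac{T_k^2T_j}2.\tag{23}
$$

By (16), $\tilde J_{kj}=O(T_k^2T_j+T_j^2T_k)=O(M_{kj}+M_{jk})$. The set $\mathcal E$ is symmetric. On it, $L_{kj}/L_{jk}$ is bounded for large $\delta$, since each cross distance differs from the distance between the two transmitters by at most a link length. Summation proves item 1.

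In item 2 we eventually have $i=k$ and $l=j$, and the bracket in (16) is asymptotic to $\alpha_kT_k^2T_j/2$. Division by (23) gives the stated limit.

In item 3, $\nu_1=\nu_2=\pi_{12}=1$ and $T_1\sim\rho T_2$. In units of $\gamma_1\alpha_1^2T_2^3/N_0$, the numerator of (18) tends to $(3\rho-1)/3$ and the denominator to $(\ln2)\rho(\rho+1)/2$. Their ratio is less than $1$ because $3\rho-1\le\rho(\rho+1)$ and $3\ln2>2$. ∎
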